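\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\SDP}{SDP}
\DeclareMathOperator{\re}{Re}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\title{A Cube Root Law for Low Dimensional\\ Atomic Norm Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Atomic norm minimization recovers $s$ separated frequencies from about $s$
random samples of a signal of length $n$, but it calls for a semidefinite
program of dimension $n+1$. Ferreira Da Costa and Dai proposed to keep only
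the rows and columns of the $m$ observed samples. Their reduced program is in
general a strict relaxation, so the guarantees of the full program do not
apply to it.

We determine how many random samples the reduced program needs in the range
$m\le\sqrt n$. For separated frequencies with random phases, the answer is
$n^{1/3}s^{2/3}$ up to logarithmic factors. For a fixed generic spectrum with
$s\ge2$, there is a \emph{sharp threshold} at $m=(\frac43n\log n)^{1/3}$, which
does not depend on $s$. Polylogarithmic dimension is therefore out of reach,
and yet recovery is exact while almost every lag is missing from the difference
set of the samples.
\end{abstract}

\section{Introduction}

\subsection{Background on line spectral estimation}

Consider a signal made of $s$ complex sinusoids,
\[
x_a=\sum_{k=1}^s\alpha_k\sigma_k\,e(f_ka),\qquad a\in[n]=\{0,\dots,n-1\},
\]
where $e(t)=\exp(i2\pi t)$, $\alpha_k>0$, $|\sigma_k|=1$ and $f_k\in[0,1)$. One
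wishes to find the frequencies from the restriction $y$ of $x$ to a set
$\Omega\subseteq[n]$. Let $\Delta$ be the least wrap-around distance between two
frequencies. If $n\Delta$ exceeds a constant, convex programming solves this
problem for $\Omega=[n]$ \cite{CFG}. When the phases $\sigma_k$ are random, it
still does so for a random set of $s\,\mathrm{polylog}(n)$ samples \cite{TBSR}.

\subsection{Notations}

Vectors and matrices are indexed by $\Omega$, and objects defined on a subset
are padded with zeros. A matrix $T$ is \emph{Toeplitz} if $T_{ab}=u(a-b)$ for
some sequence $u$. We set $v(f)=(e(fa))_{a\in\Omega}$, $v_k=v(f_k)$,
$\dot v_k=v'(f_k)$ and $V=[v_1,\dots,v_s]$. Row $a$ of $V$ is $V_a$, and the rows
in $A\subseteq\Omega$ form $V_A$. The orthogonal projector onto the range of
$V_A$ is $\Pi_A$, and $P_A=I_A-\Pi_A$. We drop the subscript when $A=\Omega$. The
operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and
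$\|\cdot\|_*$. For a frequency, $|f|$ is the distance to $\mathbb Z$, and
$\hat\rho(f)=\sum_h\rho(h)e(-fh)$.

Throughout, $n\to\infty$ and $L=\log n$. The constants $C,c_0>0$ may change from
line to line. We write $X\lesssim Y$ if $X\le CL^CY$ with $C$ absolute. An event
holds \emph{w.h.p.} if its probability tends to one. A bound holds
\emph{w.o.p.} (with overwhelming probability) if its failure probability can be
made smaller than any fixed power of $1/n$ by enlarging its constants.
Polynomially many such bounds then hold simultaneously.

\subsection{Atomic norm minimization in reduced dimension}

The partial atomic norm $\|y\|_{\mathcal B}$ is the infimum of $\sum_j|z_j|$ over
all decompositions $y=\sum_jz_jv(g_j)$. Its standard semidefinite description
has dimension $n+1$. Ferreira Da Costa and Dai \cite{FD17,FD16} replace it by
\begin{equation}\label{eq:sdp}
\SDP(y)=\min_{T,t}\left\{\frac{u(0)+t}{2}:\ 
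\begin{bmatrix}T&y\\y^*&t\end{bmatrix}\succeq0,\quad
T=(u(a-b))_{a,b\in\Omega}\right\},
\end{equation}
which has dimension $|\Omega|+1$.\footnote{In \cite{FD17} the sequence $u$ is
parametrized by its entries on $\Omega$, on the premise that this does not
restrict $T$. We leave $u$ free, as in \cite{FD16,Cosse}. Otherwise the true
solution would in general be infeasible.} The pair
$T^\star=\sum_k\alpha_kv_kv_k^*$, $t^\star=\sum_k\alpha_k$ is feasible and has cost
$t^\star$. We call Program \eqref{eq:sdp} \emph{exact} if this pair is its only
minimizer.

It is asserted in \cite{FD17} that $\SDP(y)=\|y\|_{\mathcal B}$, so that the
guarantee of \cite{TBSR} would carry over. The argument completes $T$ into a
positive Toeplitz matrix on $[n]$. This is not possible in general, and the sets
for which it is always possible were characterized by Gabardo \cite{Gab}. Cosse
\cite{Cosse} noted that the guarantee lacks a complete proof. As a first step,
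he proposed an explicit sum of squares certificate for full sampling. Ferreira
Da Costa and Chi \cite{FC} proved that a compressed program is exact for
\emph{positive} sources when all the lags of its matrix are observed. We know of
no valid guarantee for \eqref{eq:sdp} with random samples and complex
amplitudes, unless the sampling is complete.

\section{Sample complexity of the reduced program}

\subsection{Problem statement}

As in \cite{FD17}, each index of $[n]$ is put in $\Omega$ independently with
probability $p=m/n$. Apart from a constant diagonal, the Toeplitz structure only
says that $T_{ab}=T_{cd}$ when $a-b=c-d$. Program \eqref{eq:sdp} therefore sees
the sampling times only through their additive coincidences. We set
\[
\cQ=\{(a,b,c,d)\in\Omega^4\text{ with distinct entries}:\ a-b=c-d\},
\qquad D=m^3/n .
\]
An index of $\Omega$ lies on average in a number of these quadruples of order
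$D$. We assume that $m\le\sqrt n$, or equivalently $D\le m$. In this range
\eqref{eq:sdp} involves fewer lags than the full program.

\subsection{Contributions}

We study two questions.
\begin{itemize}
\item How many frequencies can Program \eqref{eq:sdp} resolve from $m$ random
samples?
\item At which number of samples does it begin to recover a given signal?
\end{itemize}
The answers are about $\sqrt D$ frequencies, and $D=\frac43\log n$. They are
stated in Section \ref{sec:main}, where we also prove a local substitute for the
partial Carath\'eodory--Toeplitz lemma of \cite{FD17}. Section \ref{sec:tight}
builds the dual certificates and proves the converses. Section \ref{sec:app}
gives two consequences.

The scale $(n\log n)^{1/3}$ and the obstruction by isolated indices appear in the
work of Fiz Pontiveros \cite{FP} and of Conlon and Gowers \cite{CG} on Freiman
homomorphisms of random sets. We use interpolants with vanishing derivative as
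in \cite{CFG,TBSR}, and we start from a projector as in \cite{Cosse}. Correcting
a certificate with fresh samples is the golfing idea of Gross \cite{Gross}. The
use of a spectral gap against an entrywise product comes from matrix completion
\cite{KMO,BJ}. Lemma \ref{lem:sub} is a variant of the random submatrix bounds
of \cite{RV}.

\section{Main results}\label{sec:main}

\subsection{The cube root law}

\begin{thm}[Scaling law]\label{thm:law}
There is an absolute constant $K$ with the following property. Let $m\to\infty$,
$m\le\sqrt n$ and $s\ge2$. Let the moduli and frequencies be deterministic, with
$\Delta\ge L^K/n$. Let the phases be independent, uniform on the circle and
independent of $\Omega$.
\begin{enumerate}
\item[(a)] If $m^3\ge ns^2L^K$, then w.h.p.\ Program \eqref{eq:sdp} is exact.
\item[(b)] If $m^3\le ns^2L^{-K}$, then w.h.p.\ it is not exact. If in addition
$s\ge L^{K/4}$, then w.h.p.\ $\SDP(y)<t^\star$.
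\end{enumerate}
\end{thm}

\begin{thm}[Sharp threshold]\label{thm:sharp}
Fix $s\ge2$, any moduli and phases, and frequencies whose pairwise differences
are irrational. Suppose that $m^3/(n\log n)\to\lambda\in(0,\infty)$. The
probability that Program \eqref{eq:sdp} is exact tends to $1$ if $\lambda>4/3$,
and to $0$ if $\lambda<4/3$.
\end{thm}

\begin{rem}
Theorem \ref{thm:law} locates the transition for all
$2\le s\le n^{1/4}L^{-K/2}$. We do not optimize $K$, and we do not treat
$m>\sqrt n$. Below the threshold of Theorem \ref{thm:sharp} we produce a second
feasible pair of cost $t^\star$, and we do not claim that the optimal value
drops.
\end{rem}

We call \emph{regime (G)} the hypotheses of Theorem \ref{thm:law}(a) with $K$
large, and \emph{regime (F)} those of Theorem \ref{thm:sharp} with $\lambda>4/3$.
In (F), constants may depend on $\lambda$ and on the signal. The exponents
hidden in $\lesssim$ never depend on $K$.

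\subsection{Additive quadruples of a random set}

We use four classical tools. Here the $\xi_a$ are $O(n)$ independent Bernoulli
variables with means $p_a\le p$.

\emph{Bernstein and Hoeffding inequalities.} For a fixed vector $w$, w.o.p.
\[
\Big|\sum_a(\xi_a-p_a)w_a\Big|\le C(\sqrt{pL}\,\|w\|_2+L\|w\|_\infty),
\]
and $|\sum_k\sigma_kw_k|\le C\sqrt L\|w\|_2$ for independent uniform phases. A
trigonometric polynomial of degree $O(n)$ is bounded by twice its maximum on a
grid of $O(n)$ points, so such bounds are uniform in frequency. In particular,
for $m\ge L$ and $\|w\|_\infty\le1$, w.o.p.
\begin{equation}\label{eq:fourier}
\sup_f\Big|\sum_a(\xi_a-p_a)w_ae(fa)\Big|\le C\sqrt{mL}.
\end{equation}

\emph{Matrix Chernoff inequality} \cite{Tropp}. Let $Z$ be a sum of independent
positive matrices of dimension at most $n$ and norm at most $R$. Then
$\mathbb P(\|Z\|\ge z)\le n(3\|\mathbb EZ\|/z)^{z/R}$. Hence for any $H\ge3$,
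w.o.p.
\begin{equation}\label{eq:chernoff}
\|Z\|\le C\big(H\|\mathbb EZ\|+RL/\log H\big).
\end{equation}

\emph{Kim--Vu inequality} \cite{KV}. Let $Z$ be a multilinear polynomial in the
$\xi_a$, of bounded degree and with nonnegative coefficients. If all its partial
derivatives of positive order have mean $O(1)$, then w.o.p.\
$|Z-\mathbb EZ|\lesssim\sqrt{1+\mathbb EZ}$. Complex coefficients are split into
four nonnegative parts.

\emph{Janson inequality} \cite[Theorem 2.14]{JLR}. Let $Z$ count the members of a
family of sets that lie in $\Omega$. Let $\Xi$ be the sum of $p^{|S\cup S'|}$ over
ordered pairs of distinct intersecting members. For $0\le\epsilon\le1$,
\begin{equation}\label{eq:janson}
\mathbb P(Z\le\epsilon\,\mathbb EZ)\le
\exp\Big(-(1-\epsilon+\epsilon\log\epsilon)\frac{(\mathbb EZ)^2}{\mathbb EZ+\Xi}\Big).
\end{equation}

We also decouple by averaging over colourings of $[n]$. A norm bound that holds
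w.o.p.\ for each colouring holds w.o.p.\ for the average. Indeed, our matrices
never exceed their bounds by more than a power of $n$, and Markov's inequality
controls the fraction of bad colourings.

\begin{lem}[Random submatrices]\label{lem:sub}
Let $\rho$ be a fixed finitely supported sequence, and let $M_{ab}=\rho(a-b)$ or
$M_{ab}=\rho(a+b)$ on $[n]^2$. Let $S,S'$ be independent or equal random sets,
each keeping indices independently with probabilities at most $p$. For
$H,H'\ge3$, w.o.p.
\[
\|M_{S\times S'}\|^2\le C\Big[HH'p^2\|\hat\rho\|_\infty^2
+\frac{H'L}{\log H}\,p\|\rho\|_2^2
+\frac{L}{\log H'}\big(p\|\rho\|_2^2+L\|\rho\|_\infty^2\big)\Big].
\]
In particular,
$\|M_{S\times S'}\|\lesssim p\|\hat\rho\|_\infty+\sqrt p\|\rho\|_2+\|\rho\|_\infty$.
\end{lem}
\begin{IEEEproof}
We have $\|M\|\le\|\hat\rho\|_\infty$. Applying \eqref{eq:chernoff} to the outer
products of the retained columns gives
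$\|M_{[n]\times S'}\|^2\le C(Hp\|\hat\rho\|_\infty^2+\|\rho\|_2^2L/\log H)$. By the
scalar case of \eqref{eq:chernoff}, the rows of this matrix have squared norms at
most $C(p\|\rho\|_2^2+L\|\rho\|_\infty^2)$. If $S$ is independent of $S'$, apply
\eqref{eq:chernoff} to these rows with parameter $H'$. If $S=S'$, the diagonal has
norm at most $\|\rho\|_\infty$. The rest is four times the average, over
$2$-colourings, of the block with rows of colour $1$ and columns of colour $2$.
\end{IEEEproof}

Choose two of the four positions of a quadruple as row and column. Attach to
each of the other two a deterministic weight function of modulus at most $1$. The
associated \emph{marginal} $G$ is the matrix whose entries sum the product of the
two weights over the quadruples of $\cQ$ with the given row and column. Let
$\bar G$ be $p^2$ times the same sum over all completions in $[n]^2$, distinct or
not. Its entries have modulus at most $D/m$. For the positions $(a,b)$ and unit
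weights,
\[
\bar G_{ab}=\frac Dm\kappa_{ab},\qquad
\kappa_{ab}=\kappa\Big(\frac an,\frac bn\Big),\qquad \kappa(t_1,t_2)=1-|t_1-t_2|.
\]

\begin{lem}[Marginals]\label{lem:marg}
Let $1\le D\le m$. Each marginal satisfies $\|G-\bar G\|\le\eta D$ w.o.p., with
$\eta\lesssim D^{-1/2}$. If $D\asymp L$, one can take $\eta=O((\log L)^{-1/2})$. Thus
$\eta s=o(1)$ in both regimes.
\end{lem}
\begin{IEEEproof}
Completions with repeated entries contribute $O(D/m)$ to $\bar G$ in norm, which
is harmless. Up to this term, $G-\bar G$ is $4^4$ times an average over
$4$-colourings in which position $j$ is restricted to colour $j$. Fix a colouring,
and condition on the two colours that carry the weights $\psi,\psi'$. We obtain a
submatrix as in Lemma \ref{lem:sub}, with
\[
\rho(h)=\sum_{c\pm d=h}(\xi_c\xi_d-p^2)\psi(c)\psi'(d),
\]
where $\xi=1_\Omega$ and $c,d$ range over their colours. By \eqref{eq:fourier},
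$\|\hat\rho\|_\infty\le Cm^{3/2}\sqrt L$. Also $\|\rho\|_1\le Cm^2$, so that
$p\|\rho\|_2^2\le CD\|\rho\|_\infty$. For each $h$, the products $\xi_c\xi_d$ are
independent and their means add up to at most $m^2/n\le1$. Hence
$\|\rho\|_\infty\le CL$, and the norm is $\lesssim D/\sqrt m+\sqrt D+1\lesssim\sqrt D$.

If $D\asymp L$, then \eqref{eq:chernoff} with $H=n^{1/4}$ gives
$\|\rho\|_\infty\le C$. Lemma \ref{lem:sub} with $H=n^{1/4}$ and $H'=\sqrt L$ then
bounds the squared norm by $C(L^{3/2}+L^2/\log L)$.
\end{IEEEproof}

Next let $A\subseteq\Omega$ be a Bernoulli sample, of constant density $\asymp p$,
of an interval of length $\asymp n$. Put
\[
k_A(f)=V_A^*v(f)/|A|,\qquad \Sigma_A=V_A^*V_A/|A|,\qquad \nu=C\sqrt{L/m}.
\]
By \eqref{eq:fourier}, each entry of $k_A(f)$ and $\Sigma_A$ is within $\nu$ of its
counterpart for the full interval. These counterparts are values of a normalized
Dirichlet kernel, which is $O(1/(n|f|))$ at $f$. In both regimes,
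\begin{equation}\label{eq:sep}
s\nu=o(1),\qquad \max_k\sum_{l\ne k}\frac1{n|f_k-f_l|}\le\frac{CL}{n\Delta}=o(1).
\end{equation}
It follows that w.o.p.
\begin{equation}\label{eq:gram}
\sup_f\|k_A(f)\|_1\le C,\qquad \Sigma_A-I\text{ has absolute row sums }o(1).
\end{equation}

For $a\in[n]$, let $\cH_a$ be the family of $3$-sets $\{b,c,d\}\subseteq[n]\setminus\{a\}$
with $a+d=b+c$. Counting the pairs $(b,c)$ with $b+c-a\in[n]$ gives
\begin{equation}\label{eq:deg}
D_a:=p^3|\cH_a|=D\Big[\frac14+\frac a{2n}\Big(1-\frac an\Big)\Big]+o(1).
\end{equation}
An index lies in $O(n)$ members of $\cH_a$, and a pair lies in $O(1)$ members. So
$\Xi=O(n^3p^5+n^2p^4)=o(1)$ when $D\asymp L$. The constant $4/3$ will come from
comparing $\min_aD_a\sim D/4$ with $\log m\sim L/3$.

\begin{lem}[Local conditioning]\label{lem:local}
For $a\in\Omega$, set
\[
W_a=\sum_{b,c,d:\,(a,b,c,d)\in\cQ}V_b^*V_b,\qquad
\bar W_a=\frac Dm\sum_{b\in\Omega}\kappa_{ab}V_b^*V_b .
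\]
W.h.p., $\|W_a-\bar W_a\|=o(D)$ uniformly outside a set of \emph{irregular}
indices. This set is empty in regime (G). In regime (F) it has size $o(m)$, and
moreover $W_a\succeq c_0DI$ for every $a\in\Omega$.
\end{lem}
\begin{IEEEproof}
The matrix $W_a$ depends only on $\Omega\setminus\{a\}$, so we define it for all
$a\in[n]$. The entries of $W_a$ and $\bar W_a$ have the same means up to $O(D/n)$.
Those of $\bar W_a$ deviate by $O(\nu D)$, by \eqref{eq:fourier}. In (G), those of
$W_a$ deviate by $\lesssim\sqrt D$, by the Kim--Vu inequality, which applies since
$np^2\le1$. Multiplying by $s$ proves the claim. In (F), they have variance $O(D)$,
so a deviation larger than $D^{3/4}$ has probability $o(1)$. Markov's inequality
then bounds the number of irregular indices.

It remains to prove the lower bound in (F). The points $(e(f_kb))_k$, $b\ge0$, are
equidistributed in a closed subgroup of the torus. The $s$ coordinates are
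distinct characters of its identity component, because the $f_k-f_l$ are
irrational. For a unit vector $z$, the function $w\mapsto\sum_kz_kw_k$ is thus
analytic and nonzero on each component, and its zero set is null. Given
$\epsilon>0$, there is then $c_z>0$ such that $\{b:|V_bz|\le2c_z\}$ has upper density
less than $\epsilon$. By compactness of the sphere, there are $c_\epsilon>0$ and
finitely many sets $S_j$ of upper density less than $\epsilon$ such that every unit
$z$ has $|V_bz|\ge c_\epsilon$ outside some $S_j$.

The members of $\cH_a$ that lie in $\Omega\setminus S_j$ have mean number at least
$(\frac14-C\epsilon)D$. As $\lambda/4>1/3$, for small $\epsilon$ inequality
\eqref{eq:janson} shows that there are at least $\epsilon D/5$ of them, except with
probability $n^{-1/3-c_0}$. Multiply by $\mathbb P(a\in\Omega)=p$ and sum over $a$
and $j$. The total is $O(mn^{-1/3-c_0})=o(1)$. Hence w.h.p.\
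$z^*W_az\ge c_\epsilon^2\epsilon D/5$ for all $a\in\Omega$ and all unit $z$.
\end{IEEEproof}

\subsection{A local Carath\'eodory--Toeplitz lemma}

Let $\cN$ be the real span of the Toeplitz matrices $v_kv_k^*$ and
$\dot v_kv_k^*+v_k\dot v_k^*$. It describes the first order variations of the
moduli and of the frequencies. The next lemma says that a positive Toeplitz
matrix with little energy outside the range of $V$ is close to $\cN$.

\begin{lem}[Local Carath\'eodory--Toeplitz lemma]\label{lem:ct}
In both regimes, w.h.p.\ every Toeplitz matrix $T\succeq0$ can be written
\[
T=N+PTP+XV^*+VX^*,\qquad N\in\cN,\qquad \|X\|_F\le C\tr(PT)/\sqrt m .
\]
\end{lem}
\begin{IEEEproof}
For $X\in\mathbb C^{\Omega\times s}$, write $\Lambda=\Lambda(X)=XV^*+VX^*$ and
$|X|^2=\|X\|_F^2/m$, so that $\|\Lambda\|_F\le Cm|X|$. Define
\[
\cE(X)=\frac1{2mD}\sum_{\cQ}|\Lambda_{ab}-\Lambda_{cd}|^2
=\frac1{mD}\sum_{\cQ}\big(|\Lambda_{ab}|^2-\re\Lambda_{ab}\overline{\Lambda_{cd}}\big).
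\]
Steps 1 to 3 show that for each fixed $\epsilon>0$, w.h.p.\ all $X$ satisfy
\begin{equation}\label{eq:gap}
\cE(X)\ge c_0m^{-2}\dist_F(\Lambda,\cN)^2-\epsilon|X|^2,
\end{equation}
with $c_0$ independent of $\epsilon$. Until the end of Step 3, we assume that $X$
vanishes on the irregular rows.

\emph{Step 1: averaging the quadruples.} Put $Y=XV^*$ and
$X_{ak}=e(f_ka)\phi_k(a)$. Note that $\sum_{k,l}\|\phi_k\|\|\phi_l\|\le sm|X|^2$. If
$G$ is the marginal on $(a,b)$ with unit weights, then
\[
\sum_{\cQ}|\Lambda_{ab}|^2=2\sum_aX_aW_aX_a^*+2\re\sum_{a,b}G_{ab}Y_{ab}Y_{ba}.
\]
The matrix $(Y_{ab}Y_{ba})$ is a sum of rank one matrices of norms
$\|\phi_k\|\|\phi_l\|$. By Lemmas \ref{lem:marg} and \ref{lem:local}, replacing
$W_a,G$ by $\bar W_a,\bar G$ changes $\cE$ by $o(|X|^2)$. The first part of $\cE$
then becomes $m^{-2}\sum_{a,b}\kappa_{ab}|\Lambda_{ab}|^2$.

For the second part, we have on $\cQ$
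\[
\Lambda_{ab}\overline{\Lambda_{cd}}=\sum_{k,l}e\big((f_k-f_l)(a-b)\big)
\big(\phi_k(a)+\overline{\phi_k(b)}\big)\big(\overline{\phi_l(c)}+\phi_l(d)\big).
\]
In each of the four products, $\phi_k$ is evaluated at one of $a,b$, and the other
index carries only an exponential weight. The sum of this product over $\cQ$ is
thus a bilinear form whose matrix is a marginal. Replacing all these marginals by
their means changes $\cE$ by $O(\eta s|X|^2)$. For $k\ne l$, the entries of the mean
are $p^2$ times geometric sums, so its norm is $O(D/(n|f_k-f_l|))$. By
\eqref{eq:sep}, these terms contribute $o(|X|^2)$ in total. For $k=l$, the means are
$D/m$ times the Lipschitz kernels $\kappa(t_1,t_2)$ or $\kappa(t_1,1-t_2)$, evaluated
at the indices divided by $n$, up to $O(1/n)$ in the kernel.

\emph{Step 2: passing to the continuum.} Fix an integer $J$, and split $\Omega$
into the blocks $A_j=\{a:(j-1)/J\le a/n<j/J\}$. On $A_j$, write
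$X=V_{A_j}M_j+R_j$ with $V_{A_j}^*R_j=0$, and let $r_j^2=J\|R_j\|_F^2/m$. Regard $M_j$
and $r_j$ as step functions $M(t)$ and $r(t)$ on $[0,1]$. By \eqref{eq:gram},
$\frac JmV_{A_j}^*V_{A_j}=I+o(1)$ in norm, so
$|X|^2=(1+o(1))\int(\|M\|_F^2+r^2)$. The block $(j,j')$ of $\Lambda$ is the
orthogonal sum
\[
V_{A_j}(M_j+M_{j'}^*)V_{A_{j'}}^*+R_jV_{A_{j'}}^*+V_{A_j}R_{j'}^*.
\]
Its squared Frobenius norm is therefore
$(1+o(1))(m/J)^2(\|M_j+M_{j'}^*\|_F^2+r_j^2+r_{j'}^2)$. Moreover, the vector of block
averages $(\frac Jm\sum_{a\in A_j}\phi_k(a))_k$ is the diagonal of
$\frac JmV_{A_j}^*V_{A_j}M_j$. It is within $o(\|M_j\|_F)$ of the diagonal of $M_j$.
Replacing a Lipschitz kernel by its block averages costs $O(|X|^2/J)$, in sums and
in integrals alike. We obtain
\begin{equation}\label{eq:cont}
\cE(X)=2\iint\kappa(t_1,t_2)r(t_1)^2+\sum_{k\ne l}\Phi_1(M_{kl},M_{lk})
+\sum_k\Phi_2(M_{kk})+\big(O(1/J)+o(1)\big)|X|^2,
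\end{equation}
where
\[
\Phi_1(g,h)=\iint\kappa(t_1,t_2)\big|g(t_1)+\overline{h(t_2)}\big|^2,\qquad
\Phi_2(g)=\frac12\int\big|g(t_1)+\overline{g(t_2)}-g(t_3)-\overline{g(t_4)}\big|^2.
\]
The last integral is over $\{t\in[0,1]^4:t_1-t_2=t_3-t_4\}$, with measure
$dt_1dt_2dt_3$.

\emph{Step 3: the spectral gap.} The forms $\Phi_1,\Phi_2$ are fixed nonnegative
quadratic forms on real Hilbert spaces of $L^2$ functions. The operator of each is
a multiplication by a continuous function that is at least $1/2$, plus an integral
operator with continuous kernel. It is therefore Fredholm, and its null vectors
are continuous. So each form dominates $c_0$ times the squared distance to its null
space.

The null space of $\Phi_1$ consists of the constants $g=-\bar h$. If $\Phi_2(g)=0$,
taking $t_1=t_2$ shows that $\re g$ is constant. The increments of
$\operatorname{Im}g$ are translation invariant, so $\operatorname{Im}g$ is affine.
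The projection of $M$ on these null spaces is thus
\[
M^0(t)=M_{\rm skew}+\diag(\beta_k+i\beta_k't),
\]
with $M_{\rm skew}$ skew-Hermitian, $\beta,\beta'$ real, and $\|\beta'\|\le C|X|$. Set
$X^0_a=V_aM^0(a/n)$. Then
\[
\Lambda(X^0)_{ab}=\sum_ke(f_k(a-b))\big(2\beta_k+i\beta_k'(a-b)/n\big),
\]
so $\Lambda(X^0)\in\cN$. Also
$|X-X^0|^2\le C\int(r^2+\|M-M^0\|_F^2)+C\|\beta'\|^2/J^2$. Together with
\eqref{eq:cont}, this gives \eqref{eq:gap} for $J$ large.

In regime (F), write a general $X$ as $X'+X''$, with $X''$ carried by the irregular
rows. By Step 1, $\cE(X)$ is $\frac2{mD}\sum_aX_aW_aX_a^*$ plus a bounded number of
forms given by marginals. A marginal restricted to $o(m)$ rows or columns has norm
$o(D)$, since the entries of $\bar G$ are at most $D/m$. Lemma \ref{lem:local} thus
gives $\cE(X)\ge\cE(X')+c_0|X''|^2-o(|X|^2)$. As $\|\Lambda(X'')\|_F\le Cm|X''|$,
inequality \eqref{eq:gap} follows for $X$.

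\emph{Step 4: positivity.} Let $N$ be the orthogonal projection of $T$ on $\cN$, and
let $\Gamma=PTP$. Every element of $\cN$ vanishes when compressed by $P$. Hence
$\Lambda:=T-N-\Gamma$ is orthogonal to $\cN$ and $P\Lambda P=0$. It equals
$\Lambda(X)$ for $X=(I-\Pi/2)\Lambda V(V^*V)^{-1}$, and $|X|\le2\|\Lambda\|_F/m$. So
\eqref{eq:gap} with small $\epsilon$ gives $\cE(X)\ge c_0|X|^2$.

On the other hand, $\Lambda+\Gamma$ is Toeplitz, so
$\Lambda_{ab}-\Lambda_{cd}=\Gamma_{cd}-\Gamma_{ab}$ on $\cQ$. The matrix
$(|\Gamma_{ab}|^2)$ is positive by the Schur product theorem, so its nuclear norm is
its trace. Lemma \ref{lem:marg} yields
\[
\cE(X)\le\frac2{mD}\sum_{a,b}G_{ab}|\Gamma_{ab}|^2
\le\frac{2(\tr\Gamma)^2}{m^2}+\frac{2\eta}m\sum_a\Gamma_{aa}^2 .
\]
Since $\Gamma_{aa}+\Lambda_{aa}$ is constant, the two diagonals have the same
variance. Thus
$\sum_a\Gamma_{aa}^2\le(\tr\Gamma)^2/|\Omega|+\sum_a\Lambda_{aa}^2$, and the last sum is
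at most $4sm|X|^2$. We conclude that
$c_0|X|^2\le C(\tr\Gamma)^2/m^2+8\eta s|X|^2$. As $\eta s=o(1)$, the lemma follows.
\end{IEEEproof}

\section{Tightness of the reduced relaxation}\label{sec:tight}

\subsection{Dual certifiability}

For a Toeplitz matrix $T\succeq0$, put $\gamma=\tr(PT)/m$ and
$\gamma_A=\tr(P_AT)/|A|=u(0)-\tr(\Pi_AT)/|A|$.

\begin{prop}[Dual certifiability]\label{prop:dual}
Assume the conclusion of Lemma \ref{lem:ct}, and that the $2s$ vectors
$v_k,\dot v_k$ are independent. Suppose that for each Toeplitz $T\succeq0$ there is
$q$ with $V^*q=\sigma$ and $u(0)-q^*Tq\ge c_0\gamma$. Then Program \eqref{eq:sdp} is
exact.
\end{prop}
\begin{IEEEproof}
A feasible pair satisfies $q^*Tq+t\ge2\re q^*y=2t^\star$, so its cost is at least
$t^\star+c_0\gamma/2$. A minimizer therefore has $\gamma=0$. Then $PT=0$, and
$T\in\cN$ by Lemma \ref{lem:ct}. Since $P\dot v_k\ne0$, the coefficients of the
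derivative terms vanish, and $T=V\diag(\beta)V^*$. Feasibility now means that
$\beta_k>0$ and $t\ge\sum_k\alpha_k^2/\beta_k$. The cost equals $t^\star$ only if
$\beta=\alpha$ and $t=t^\star$.
\end{IEEEproof}

For $A\subseteq\Omega$, let $\ell_a$ be the increasing affine function of $a$ with
mean $0$ and variance $1$ on $A$. When $\Psi=[V_A,\diag(\ell)V_A]$ has full column
rank, define
\[
q_A=\Psi(\Psi^*\Psi)^{-1}\begin{bmatrix}\sigma\\0\end{bmatrix},\qquad
E_A=\Pi_A-|A|\,q_Aq_A^* .
\]
In that case the $v_k,\dot v_k$ are independent, $V^*q_A=\sigma$, and
\begin{equation}\label{eq:identity}
u(0)-q_A^*Tq_A=\gamma_A+\tr(E_AT)/|A| .
\end{equation}
Both $\|\Pi_Av(f)\|^2/|A|$ and $|q_A^*v(f)|^2$ equal $1$ and have zero derivative at
every $f_k$. For the first function this is because $1$ is its maximum. For the
second it is because $q_A^*\dot v_k$ is an imaginary multiple of $q_A^*v_k$. Hence
$E_A\perp\cN$.

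We call a Hermitian matrix $E$ \emph{negligible} if $|\tr(ET)|\le o(1)\tr(PT)$
uniformly over Toeplitz matrices $T\succeq0$.

\subsection{Fixed spectra}

\begin{IEEEproof}[Proof of Theorem \ref{thm:sharp} for $\lambda>4/3$]
Take $A=\Omega$. By \eqref{eq:fourier} and summation by parts, $\Psi^*\Psi/m\to I$.
Hence
\[
E_\Omega=-\frac1m\sum_{k\ne l}\sigma_k\bar\sigma_lv_kv_l^*+o(1)
\]
in norm. By \eqref{eq:identity} and Proposition \ref{prop:dual}, it suffices to show
that $E_\Omega$ is negligible. With $N$ as in Lemma \ref{lem:ct}, the matrix $Z=T-N$
is Toeplitz, $\tr(E_\Omega T)=\tr(E_\Omega Z)$, and $\|Z\|_*\le C\tr(PT)$. So it is
enough to prove that $v_l^*Zv_k=o(m)\|Z\|_*$ for $k\ne l$.

Given $\epsilon>0$, choose a trigonometric polynomial $g$ of period $2$ with
$\iint|1-\kappa(t_1,t_2)g(t_1-t_2)|^2<\epsilon^2$. The matrix
$\tilde Z_{ab}=g((a-b)/n)Z_{ab}$ is Toeplitz. It is a fixed combination of unitary
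conjugates of $Z$, so $\|\tilde Z\|_*\le C_\epsilon\|Z\|_*$. Apply Lemma \ref{lem:marg}
to both sides of
\[
\sum_{\cQ}e(f_kb-f_la)\tilde Z_{ab}=\sum_{\cQ}e(f_kb-f_la)\tilde Z_{cd}.
\]
On the right, the mean marginal on $(c,d)$ has entries $O(p^2)$, since $f_k\ne f_l$.
We get
\[
\sum_{a,b}\kappa_{ab}\,g\Big(\frac{a-b}n\Big)e(f_kb-f_la)Z_{ab}=o(m)\|Z\|_* .
\]
By the Cauchy--Schwarz inequality and the equidistribution of $\Omega/n$, the left
side is within $(\epsilon+o(1))m\|Z\|_F$ of $v_l^*Zv_k$. Since $\epsilon$ is arbitrary,
the claim follows.
\end{IEEEproof}

\subsection{Growing spectra}

We now work in regime (G). Lemma \ref{lem:ct} controls $X$ in Frobenius norm, and
passing to the nuclear norm would lose a factor $\sqrt s$. We regain this factor
by moving the entries of the certificate along their diagonals twice, using fresh
samples each time. Such moves do not change $\tr(ET)$ for Toeplitz $T$.

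Write $\Omega$ as the union of six independent Bernoulli sets of equal density
$p'\asymp p$, which we call \emph{layers}. For a Hermitian matrix $E$, let $\mu(E)$ be
the least value of $m\max_a\|z_a\|\max_b\|z_b'\|$ over factorizations
$E_{ab}=\langle z_a,z_b'\rangle$. This is a norm. It satisfies $|E_{ab}|\le\mu(E)/m$
and Schur's inequality $\|E\circ M\|\le\mu(E)\|M\|/m$ for entrywise products. We also
set
\begin{align*}
\varrho(E)&=\sqrt m\max_a\|E_a\|\le C\mu(E),&
\zeta(E)&=\sup_f\|Ev(f)\|_\infty,\\
\theta(E)&=\sup_f|v(f)^*Ev(f)|/m,&
\Theta(E)&=\sup_{f,g}|v(f)^*Ev(g)|/m.
\end{align*}

\begin{lem}[Transfer]\label{lem:transfer}
Let $E$ be Hermitian and independent of two of the layers. Suppose that it is
supported on $S\times S$, where $S$ is the part of the other layers in a fixed
interval of length $n_0\asymp n$. Fix an interval $I\subseteq[n]$ of length $3n_0$. From
$E$ and the two layers one can build a Hermitian matrix $E'$ with the same sum as
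$E$ on every diagonal. The only new indices in its support are points of the two
layers in $I$, and w.o.p.
\[
\|E'\|\lesssim\theta+\frac\mu{\sqrt D},\qquad
\zeta(E')\lesssim\theta+\frac\varrho{\sqrt D}+\frac\mu D,\qquad
\Theta(E')\lesssim\theta+\frac1{\sqrt m}\Big(\Theta+\frac\mu{\sqrt D}\Big),
\]
where $\mu,\varrho,\theta,\Theta$ are evaluated at $E$.
\end{lem}
\begin{IEEEproof}
We leave the main diagonal of $E$ unchanged. It has norm at most $\mu/m$, and
removing it changes $\theta$ and $\Theta$ by $O(\mu/m)$ and at most doubles $\mu$. All
three bounds absorb $\mu/m$, since $D\le m$. So assume that the main diagonal is zero.

Let $B$ be the part of the first layer in the middle third of $I$. Let $B'$ be the
part of the second layer in $I$, with indicator $\xi$. Let $r(h)$ count the pairs
$(c,d)\in B\times B'$ with $c-d=h$, and let $\bar r=p'|B|\asymp D/m$. For $|h|\le n_0$,
\begin{equation}\label{eq:r}
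r(h)-\bar r=\rho(h),\qquad\text{where}\quad\rho(h)=\sum_{d\in I}(\xi_d-p')1_B(d+h).
\end{equation}
Put $\omega(h)=\bar r^{-1}\sum_{a-b=h}E_{ab}$, and define
\[
E^{(1)}_{ab}=E_{ab}\Big(1-\frac{r(a-b)}{\bar r}\Big),\qquad
E^{(2)}_{cd}=\omega(c-d)\quad\text{on }B\times B'.
\]
The matrix $E^{(1)}+E^{(2)}$ has the same diagonal sums as $E$, and so does its
Hermitian part, which we take as $E'$.

By the Kim--Vu inequality, each nonzero integer has $\lesssim1$ representations in
$S-S$, and each integer has $\lesssim1$ representations in $S+B$ and in $S-B$. As
$\sqrt p/\bar r\asymp D^{-1/2}$ and $\bar r\hat\omega(f)=v(f)^*Ev(f)$, we get
\[
p\|\hat\omega\|_\infty\lesssim\theta,\qquad
\sqrt p\|\omega\|_2\lesssim\varrho/\sqrt D,\qquad
\|\omega\|_\infty\lesssim\mu/D .
\]
Let $\beta$ be the sum of the three right sides, so that
$\beta\le C(\theta+\mu/\sqrt D)$.

\emph{Operator norm.} Lemma \ref{lem:sub} gives $\|E^{(2)}\|\lesssim\beta$. As in Lemma
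\ref{lem:marg}, we have $\|\hat\rho\|_\infty\lesssim m^{3/2}$, $\|\rho\|_\infty\lesssim1$ and
$\|\rho\|_2\lesssim m$. Since $S$ is independent of $\rho$, Lemma \ref{lem:sub} shows that
$(\rho(a-b))_{a,b\in S}$ has norm $\lesssim\sqrt D$. Schur's inequality gives
$\|E^{(1)}\|\lesssim\mu/\sqrt D$.

\emph{Bound on $\zeta$.} For all $j\in[n]$ and all $f$, Bernstein's inequality gives
\begin{equation}\label{eq:rows}
\Big|\sum_{d\in B'}\omega(j-d)e(fd)\Big|+\Big|\sum_{c\in B}\omega(c-j)e(fc)\Big|\lesssim\beta .
\end{equation}
Indeed, up to a phase, the means are $p'$ times partial sums of the Fourier series
$\hat\omega$, so they are $O(pL\|\hat\omega\|_\infty)$. This handles $E^{(2)}$ and its
adjoint. By \eqref{eq:r},
\[
(E^{(1)}v(f))_a=-\sum_{d\in I}(\xi_d-p')w_d,\qquad
w_d=\bar r^{-1}\sum_bE_{ab}e(fb)1_B(d+a-b).
\]
Each $w_d$ has $\lesssim1$ nonzero terms, and each $b$ occurs for at most $|B|$ values of
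$d$. Hence $\|w\|_\infty\lesssim\mu/D$ and $\sqrt p\|w\|_2\lesssim\varrho/\sqrt D$. Bernstein's
inequality bounds the sum by $\lesssim\beta$. The adjoint is treated in the same way,
with $S-B$ in place of $S+B$.

\emph{Bound on $\Theta$.} Condition on everything but $B'$. Then
$v(f)^*E^{(2)}v(g)$ is linear in $\xi$, with coefficients $\lesssim\beta$ by
\eqref{eq:rows}. Its mean has modulus at most $\bar r|\hat\omega(g)|\le m\theta$. So it
is $\lesssim m\theta+\sqrt m\beta$. Finally, define $\tilde\omega$ like $\omega$, from the
matrix $(e(-fa)E_{ab}e(gb))$. It obeys the same bounds, with $\Theta$ in place of
$\theta$, and
\[
v(f)^*E^{(1)}v(g)=-\sum_{d\in I}(\xi_d-p')\sum_{c\in B}\tilde\omega(c-d).
\]
By \eqref{eq:rows} for $\tilde\omega$ and Bernstein's inequality, this is
$\lesssim\sqrt m(\Theta+\mu/\sqrt D)$.
\end{IEEEproof}

\begin{lem}[Negligible matrices]\label{lem:negl}
Let $E\perp\cN$ be Hermitian, supported on the part of two layers in a fixed interval
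of length $\lfloor n/9\rfloor$, and independent of the other four layers. If w.h.p.
\[
\mu(E)\lesssim s,\qquad\theta(E)\lesssim\sqrt{s/m},\qquad\Theta(E)\lesssim1,
\]
then w.h.p.\ $E$ is negligible.
\end{lem}
\begin{IEEEproof}
Put $\delta=s/\sqrt D\le L^{-K/2}$, and note that $\sqrt{s/m}\le\delta/\sqrt s$. Apply
Lemma \ref{lem:transfer} with two unused layers and an interval $I$ that contains the
given one. This gives $E_1$ with
\[
\|E_1\|\lesssim\delta,\qquad\zeta(E_1)\lesssim\delta,\qquad\Theta(E_1)\lesssim\delta/\sqrt s .
\]
Let $A$ be the part of one of the first two layers in $I$. Set
$U=V_A(V_A^*V_A)^{-1}$, $Y=E_1V$, and
\[
F=YU^*+UY^*-U(V^*E_1V)U^* .
\]
Since $U^*V$ is the identity, $FV=E_1V$. By \eqref{eq:gram}, $\|U\|\le C/\sqrt m$, the rows
of $U$ have norm at most $C\sqrt s/m$, and $\|U^*v(f)\|_1\le C$. Also
$\|Y\|\lesssim\delta\sqrt m$, the rows of $Y$ have norm $\lesssim\delta\sqrt s$, and
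$\|V^*E_1V\|\lesssim\delta m$. Therefore
\[
\|F\|\lesssim\delta,\qquad\mu(F)\lesssim\delta s,\qquad\varrho(F)\lesssim\delta\sqrt s,\qquad
\theta(F)\le C\Theta(E_1)\lesssim\delta/\sqrt s .
\]
The matrix $F$ is supported in $I$ and involves only four layers. Apply Lemma
\ref{lem:transfer} to it with the last two. As $D\ge s^2$, we obtain $F'$ with
$\|F'\|\lesssim\delta$ and $\zeta(F')\lesssim\delta/\sqrt s$.

The matrix $E_2=E_1-F+F'$ has the same diagonal sums as $E$. It satisfies
$\|E_2\|\lesssim\delta$ and
$\|E_2V\|_F=\|F'V\|_F\le\sqrt{s|\Omega|}\,\zeta(F')\lesssim\delta\sqrt m$. With the
decomposition of Lemma \ref{lem:ct},
\[
|\tr(ET)|=|\tr(E_2(T-N))|\le\|E_2\|\tr(PT)+2\|E_2V\|_F\|X\|_F\lesssim\delta\tr(PT).
\]
This is $o(1)\tr(PT)$ when $K$ is large enough.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:law}(a)]
We first locate a share of $\gamma$ in a short interval, then move it to the centre
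of $[n]$, and finally interpolate there.

\emph{Step 1: localization.} Cover $[n]$ by a bounded number of its subintervals of
length $\lfloor n/30\rfloor$, consecutive ones sharing at least $n/100$ points. A
\emph{cell} is the part of two layers in one of these intervals. For
$z\in\mathbb C^\Omega$ and a cell $A$, write $\Pi_Az=V_A\beta_A$. If two cells share a layer
on $n/100$ consecutive points, then \eqref{eq:gram} on this common part gives
$\sqrt m\|\beta_A-\beta_{A'}\|\le C(\|P_Az\|+\|P_{A'}z\|)$. The cells cover $\Omega$ and are
connected through such overlaps. Fixing one cell $A_1$, we get
\[
\|Pz\|^2\le\|z-V\beta_{A_1}\|^2\le C\sum_A\|P_Az\|^2 .
\]
Hence each Toeplitz $T\succeq0$ has a cell with $\gamma_A\ge c_0\gamma$.

\emph{Step 2: translation.} Let $A,A'$ be cells with the same layers and consecutive
intervals. The matrix $E=m(\Pi_A/|A|-\Pi_{A'}/|A'|)$ satisfies
$\tr(ET)=m(\gamma_{A'}-\gamma_A)$. It is orthogonal to $\cN$, because both normalized
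projectors give functions of $f$ with maximum $1$ at each $f_k$. By \eqref{eq:gram},
$\mu(E)\le Cs$, and clearly $\Theta(E)\le C$. Moreover,
\[
v(f)^*\Pi_Av(f)/|A|=k_A(f)^*\Sigma_A^{-1}k_A(f).
\]
Replacing $k_A$ and $\Sigma_A$ by their counterparts for the full interval moves each
entry by at most $\nu$. It moves the right side by $O(\nu)$, since the $\ell_1$ norms of
the vectors and the row sums of the inverses are bounded. The resulting function
is unchanged when the interval is translated. So $\theta(E)\le C\nu$, and $E$ is
negligible by Lemma \ref{lem:negl}. Fix an interval $I_0$ of the cover that contains
$\lfloor n/2\rfloor$. After a bounded number of such moves, each $T$ has a cell $A_0$ over
$I_0$ with $\gamma_{A_0}\ge c_0\gamma$.

\emph{Step 3: interpolation.} Let $R=\lceil L\rceil$ and $h=\lfloor n/(100R)\rfloor$. Let
$\chi$ be the uniform distribution on the integers of $[-h,h]$. Extend $I_0$ by $Rh$ on
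both sides, and convolve its indicator $R$ times with $\chi$. The resulting window $w$
takes values in $[0,1]$, equals $1$ on $I_0$, and is supported in a subinterval of $[n]$
of length $\lfloor n/9\rfloor$. For $|f|\ge\Delta/2$ we have $|\hat\chi(f)|\le1/L$, so $\hat w$
and its first two derivatives are at most $Cn^3L^{2-R}\le1$ there.

For each pair of layers, form $A$ by keeping each of their indices $a$ independently
with probability $w(a)$. Then $|A|\asymp m$, and $A$ contains the corresponding cell
over $I_0$. The function $\ell_a$ is affine in $a/n$ with bounded coefficients. By
\eqref{eq:fourier},
\[
\Big|\sum_{a\in A}\ell_a^j\,e(fa)\Big|\le C\nu|A|\qquad(j=0,1,2,\quad|f|\ge\Delta/2).
\]
So $\Psi^*\Psi/|A|$ differs from the identity by $O(\nu)$ in each entry. The same holds
for its inverse and for $\Sigma_A^{-1}$, because $s\nu=o(1)$.

Write $q_A=\sum_l\sigma_lq_l$, where the $q_l$ are the first $s$ columns of
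$\Psi(\Psi^*\Psi)^{-1}$. They do not depend on the phases. If $f_k$ is a frequency nearest
to $f$, and $z=v_k^*\diag(1_A)v(f)/|A|$, the preceding estimates give
\[
\|q_l\|_\infty\le C/m,\qquad q_l^*v(f)=1_{l=k}\,z+O(\nu),\qquad
v(f)^*\Pi_Av(f)/|A|=|z|^2+O(\nu).
\]
By Hoeffding's inequality, $\|q_A\|_\infty\lesssim\sqrt s/m$, and
$|q_A^*v(f)|=|z|+O(\nu\sqrt{sL})$ on a grid of $O(n)$ frequencies. Hence
$\mu(E_A)\lesssim s$, $\theta(E_A)\lesssim\sqrt{s/m}$ and $\Theta(E_A)\le C$. By Lemma
\ref{lem:negl}, $E_A$ is negligible.

Given $T$, take the set $A$ built on the layers of $A_0$. Since $A\supseteq A_0$, we have
$P_A\succeq P_{A_0}$, and so $\gamma_A\ge c_0\gamma$. Identity \eqref{eq:identity} and
Proposition \ref{prop:dual} complete the proof.
\end{IEEEproof}

\subsection{Below the thresholds}

There are two obstructions. The first is that the sample autocorrelation of the
data already gives a cheap feasible point.

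\begin{prop}\label{prop:cheap}
Let $m\le\sqrt n$, and let $x\in\mathbb C^n$ be any vector independent of $\Omega$. W.h.p.,
$\SDP(x_\Omega)\lesssim\max(1,D)^{1/4}\|x\|_\infty$.
\end{prop}
\begin{IEEEproof}
Enlarging $\Omega$ can only increase the value, so assume that $D\ge1$. Normalize
$\|x\|_\infty=1$, and let $y=x_\Omega$. Set $u(0)=\beta$, and for $h\ne0$ set
$u(h)=\sum x_c\bar x_d$, over $c,d\in\Omega$ with $c-d=h$. For $a\ne b$, the sum $u(a-b)$
contains the term $(c,d)=(a,b)$, the quadruples of $\cQ$, and at most two terms coming
from three-term progressions. Thus
\[
T-yy^*=\beta I-\diag(|y_a|^2)+G+G',
\]
where $G$ is the marginal with weights $x$ and $\bar x$, and $G'$ collects the
progressions. By the Kim--Vu inequality, each index lies in $\lesssim1$ progressions, so
$\|G'\|\lesssim1$. The matrix $\bar G$ is positive, being Toeplitz with symbol
$p^2|\hat x|^2$. By Lemma \ref{lem:marg}, $T\succeq yy^*$ for some $\beta\lesssim\sqrt D$. The pair
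$(T/\sqrt\beta,\sqrt\beta)$ is then feasible and has cost $\sqrt\beta$.
\end{IEEEproof}

The second obstruction is local. Call $a\in\Omega$ \emph{isolated} if it lies in no
quadruple of $\cQ$ and in no three-term progression of $\Omega$.

\begin{lem}\label{lem:iso}
Let $R=T^\star-yy^*/t^\star$. If $a$ is isolated and $R_{ab}\ne0$ for some $b\ne a$, then
Program \eqref{eq:sdp} is not exact.
\end{lem}
\begin{IEEEproof}
We have $R\succeq0$. Erasing the off-diagonal entries of row and column $a$ gives a
matrix $R'\succeq0$ with $R'\ne R$. The lags of these entries occur nowhere else, so
$R'+yy^*/t^\star$ is Toeplitz. Together with $t^\star$, it is feasible and has cost
$t^\star$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:law}(b)]
Suppose first that $s\ge L^{K/4}$. The signal $x^0_a=\sum_k\sigma_ke(f_ka)$ satisfies
$\|x^0\|_\infty\lesssim\sqrt s$ by Hoeffding's inequality. By Proposition \ref{prop:cheap},
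$\SDP(x^0_\Omega)\lesssim\sqrt s+sL^{-K/4}$, so $\SDP(x^0_\Omega)<s$ for large $K$. The function
$\SDP$ is subadditive and positively homogeneous, and $\SDP(\sigma_kv_k)\le1$. With
$\alpha_0=\min_k\alpha_k$,
\[
\SDP(y)\le\alpha_0\SDP(x^0_\Omega)+\sum_k(\alpha_k-\alpha_0)<t^\star .
\]

If $s<L^{K/4}$, then $D=o(1)$. The mean number of non-isolated indices is $O(mD)=o(m)$.
So w.h.p.\ $\Omega$ contains an isolated index $a$ and another index $b$. As $s\ge2$, the
product $y_a\bar y_b$ is a nonconstant trigonometric polynomial in the phases, while
$T^\star$ and $t^\star$ do not depend on them. Thus $R_{ab}\ne0$ almost surely, and Lemma
\ref{lem:iso} applies.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:sharp} for $\lambda<4/3$]
Choose $\epsilon>0$ with $\lambda(1/4+\epsilon/2)<1/3$. Let $Z$ count the indices $a\in\Omega$,
$a\le\epsilon n$, such that no member of $\cH_a$ lies in $\Omega$. Decreasing events are
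positively correlated, so $a$ is counted with probability at least
$p(1-p^3)^{|\cH_a|}=p\exp(-D_a+o(1))$. By \eqref{eq:deg}, $\mathbb EZ\ge n^{c_0}$.

For $a\ne a'$, only $O(n)$ triples belong to both $\cH_a$ and $\cH_{a'}$, or belong to one
of them and contain $a$ or $a'$. Apply \eqref{eq:janson} with parameter $0$ to the other
members of $\cH_a\cup\cH_{a'}$, for which $\Xi=o(1)$. Both indices are counted with
probability at most $p^2\exp(-D_a-D_{a'}+o(1))$. Hence
$\mathbb EZ^2\le(1+o(1))(\mathbb EZ)^2$, and $Z\ge n^{c_0}/2$ w.h.p. The mean number of
progressions in $\Omega$ is $O(D)$, so w.h.p.\ there are at least two isolated indices.

The equality $|y_a|=t^\star$ forces $\sigma_1e(f_1a)=\sigma_2e(f_2a)$, which holds for at most
one integer $a$. Some isolated $a$ therefore has $R_{aa}>0$. Now $R=VMV^*$ for an
$s\times s$ matrix $M$, so $V_aM\ne0$. The other rows of $V$ span $\mathbb C^s$ w.h.p., by
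\eqref{eq:fourier}. Hence $R_{ab}\ne0$ for some $b\ne a$, and Lemma \ref{lem:iso} applies.
\end{IEEEproof}

\section{Applications}\label{sec:app}

\subsection{Random sub-sampling}

With $m=n^\beta$ samples and $1/3<\beta\le1/2$, the reduced program resolves about
$n^{(3\beta-1)/2}$ frequencies, against about $n^\beta$ for the full program \cite{TBSR}.
The two norms identified in \cite{FD17} are correspondingly far apart.

\begin{cor}
Let $m\to\infty$ and $m\le\sqrt n$. W.h.p.\ there is $y\ne0$ such that
\[
\|y\|_{\mathcal B}\gtrsim\min\{\sqrt m,\,(n/m)^{1/4}\}\,\SDP(y).
\]
\end{cor}
\begin{IEEEproof}
Give $x$ independent entries, uniform on the circle. Hoeffding's inequality yields
$|\Omega|=y^*y\le\|y\|_{\mathcal B}\sup_f|y^*v(f)|\lesssim\sqrt m\,\|y\|_{\mathcal B}$. Combine this
with Proposition \ref{prop:cheap}.
\end{IEEEproof}

For $m\le n^{1/3}$ this gap is the largest possible, up to logarithms, because
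$\|y\|_{\mathcal B}\le\|y\|_2\le\sqrt{|\Omega|}\,\|y\|_\infty\le\sqrt{|\Omega|}\SDP(y)$ for every
sampling set.

\subsection{Sparse arrays with nearly empty co-arrays}

In direction finding, $\Omega$ lists the sensor positions and $\Omega-\Omega$ is the
co-array. At the threshold of Theorem \ref{thm:sharp}, the co-array contains only a
fraction $O(n^{-1/3}L^{2/3})$ of the lags. A single snapshot still determines the
frequencies through the reduced matrix.

\begin{cor}
In both regimes, w.h.p.\ the minimizer $T$ of Program \eqref{eq:sdp} has rank $s$, and
$v(f)$ lies in its range if and only if $f\in\{f_1,\dots,f_s\}$.
\end{cor}
\begin{IEEEproof}
The minimizer is $T^\star$, which has the same range as $V$. Suppose that $Pv(f)=0$. The
proof of Proposition \ref{prop:dual} shows that $v(f)v(f)^*=V\diag(\beta)V^*$, so $v(f)$ is
proportional to some $v_k$. Entry $k$ of $k_\Omega(f)$ then has modulus $1$. It is within
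$\nu$ of a normalized Dirichlet kernel, which forces $|f-f_k|<1/n$. Since $(f-f_k)(a-b)$
is an integer for distinct $a,b\in\Omega$, we get $f=f_k$.
\end{IEEEproof}

\end{document}
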